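# Optimal Margins for Layered Safety-Critical Control at Low Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control barrier function (CBF) is often carried from a reduced order model (RoM) to a full order model (FoM) by adding a margin to the CBF condition. Predictive CBFs learn this margin from rollouts. We determine how much conservatism the best margin must retain. The setting is a driftless RoM, a smooth nonlinear FoM of any dimension with a fixed, locally exponentially stable tracking controller, and a compact safe set that may have nondegenerate corners. The commanded speed $K$ is small and margins are $O(K)$.

We prove a dichotomy, decided by a sign condition on the tracker's transfer matrix along the positive real axis. If the condition fails, every margin needs a clearance proportional to $K$, even from rest. If it holds, this clearance can be made an arbitrarily small multiple of $K$. Under a relative degree assumption, it can be made exactly zero if and only if the condition also holds at infinity. For one smooth constraint, a given nominal controller and a given command limit, a convex program identifies the largest achievable safe set up to $o(K)$. We construct a continuous state-dependent margin that attains it and tolerates uniform approximation error.

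## 1. Introduction

A CBF turns a state constraint into a linear inequality on the input, which a quadratic program can enforce online (Ames et al., 2017). Finding a CBF for the complete dynamics of a robot is hard. Layered architectures avoid this step by filtering the commands of a simple RoM and passing them to a tracking controller that the robot already has.

The tracker is imperfect, and the usual remedy is to tighten the CBF inequality by a margin $\delta$. Margins have been derived from disturbance bounds (Alan et al., 2023), learned residuals (Taylor et al., 2020) and conformal calibration (Mirzaeedodangeh et al., 2026). Compton, Cohen and Ames (2024) aim for minimal conservatism. Their predictive CBF takes the smallest constant margin under which a rollout of the FoM satisfies a barrier condition, and learns this value as a function of the state.

Existing guarantees for layered filters are sufficient conditions. They rest on exponential tracking (Molnar et al., 2022; Ames et al., 2026), simulation functions (Cohen et al., 2024; Bousias et al., 2026), recurrence (Liu and Mallada, 2025) or time-scale separation (Di Gregorio et al., 2026). They leave open whether the remaining conservatism comes from a poor choice of margin or from the use of a margin at all.

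For filters built on the full dynamics, minimum phase conditions and real eigenvalues have been linked to boundedness of the state (Choi et al., 2025; Mestres et al., 2026). Our question is different, because the tracker is fixed and already stable, and only the margin is ours to choose.

### 1.1 Our Contribution

We optimize over all margins of size $O(K)$, for small speeds $K$, under Assumptions 1 and 2 below.

- **A dichotomy.** The clearance needed at rest is an arbitrarily small multiple of $K$ if the tracker passes a test on the positive real axis. Otherwise it is of exact order $K$ (Theorem 1). The test covers corners, and minimum phase is neither necessary nor sufficient for it.
- **Exact recovery.** Given a vector relative degree, the test extended to infinity is necessary and sufficient for every rest state in the safe set to be kept safe (Theorem 2).
- **The optimal margin.** For one constraint, a given nominal controller and a given command limit, we find the largest achievable safe set to first order in $K$, and a continuous margin $\delta(x)\ge0$ that attains it (Theorem 3).

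No tracking certificate is required, and the barrier rate need not be slower than the tracker. Two further results hold at every speed, one for linear FoMs and one for the nonlinear cart-pole.

## 2. Background

Vector inequalities are componentwise, and $\hat f$ is the Laplace transform of $f$. The maps $g,\Psi,F,h_i$ below are smooth.

**Reduced Order Model (RoM):** The RoM is $\dot z=g(z)v$, with command $v\in\mathbb R^m$. The single integrator is the case $g=I$.

**Full Order Model (FoM):** With its tracker in the loop, the FoM has state $x=(z,\xi)$ and dynamics

$$\dot z=g(z)\Psi(z,\xi),\qquad \dot\xi=F(z,\xi,v),\qquad \Psi(z,0)=0,\quad F(z,0,0)=0. \tag{1}$$

The vector $\xi$ collects velocities, attitudes and controller states. We call $(z,0)$ a *rest state*. The first equation is the projection assumption of Compton et al. (2024), written in coordinates.

**Coupling between RoM and FoM:** Let $A=\partial_\xi F$, $B=\partial_vF$ and $L=\partial_\xi\Psi$, evaluated at $\xi=0$, $v=0$. The transfer matrix from commanded to achieved RoM input is

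$$G(z,s)=L(z)\,(sI-A(z))^{-1}B(z).$$

**Safety:** The safe set is $\mathcal C=\{z:h_i(z)\ge0,\ i=1,\dots,p\}$, and $h_{\min}=\min_ih_i$ is the *clearance*. Write $I(z)=\{i:h_i(z)=0\}$ and $n_i=g^\top\nabla h_i$. The matrix $N_J$ has columns $n_i$, $i\in J$.

**Assumption 1.** For $z\in\mathcal C$, the matrix $A(z)$ is Hurwitz and $G(z,0)+G(z,0)^\top\succ0$.

**Assumption 2.** The set $\mathcal C$ is nonempty and compact. For $z\in\mathcal C$, the vectors $n_i(z)$, $i\in I(z)$, are linearly independent.

Perfect steady-state tracking gives $G(z,0)=I$, so Assumption 1 allows large gain errors.

**Safety Filters with Margins:** Fix $\alpha>0$. Given a nominal command $k$, the filter returns

$$v=\arg\min_{v\in\mathbb R^m}|v-k|^2\quad\text{s.t.}\quad n_i(z)^\top v\ge-\alpha h_i(z)+\delta_i,\quad i=1,\dots,p. \tag{2}$$

Its solution has the form $v=k+\sum_i\lambda_in_i$ with $\lambda_i\ge0$. A margin can therefore only add a push along the normals.

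A *margin law* chooses $\delta$ from the measured state, possibly with memory. It *keeps a state safe at speed $K$* if, for every measurable signal $|k_t|\le K$, closed-loop solutions from that state exist for all $t\ge0$ and all of them stay in $\mathcal C$. It is *bounded by $M$* if $|\delta_i|\le M$ along these solutions.

**Problem 1.** Determine the *standoff* $\Sigma(K,M)$. This is the infimum of all $d\ge0$ such that some margin law bounded by $M$ keeps safe, at speed $K$, every rest state with $h_{\min}\ge d$.

A supervisor that may send $v=0$, as reference governors do (Garone et al., 2017), keeps every rest state in $\mathcal C$ safe. Any positive standoff is thus a cost of the architecture (2).

## 3. The Standoff of Margin-Based Filters

A square matrix $R$ is an *S-matrix* if $R\lambda>0$ for some $\lambda>0$. We use **Ville's alternative**, a form of Farkas' lemma valid over any ordered field: $R$ is not an S-matrix if and only if $\mu^\top R\le0$ for some nonzero $\mu\ge0$. In particular, $R$ is an S-matrix if $\mu^\top R\mu>0$ for all nonzero $\mu\ge0$.

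**Definition 1.** Let $R_J(z,s)=N_J(z)^\top G(z,s)N_J(z)$. The **real-axis condition** holds if $R_J(z,\beta)$ is an S-matrix for every $z\in\partial\mathcal C$, every nonempty $J\subseteq I(z)$ and every real $\beta>0$.

At $\beta=0$ this property follows from Assumption 1. In the linearization, $\beta^{-2}R_J(z,\beta)\lambda$ is the discounted gain in clearance under the constant push $N_J\lambda$. The condition asks that, at each discount rate, some push helps all constraints in $J$. For one constraint, it says that $n^\top G(z,s)n$ has no positive real zero.

**Remark 1.** Several ingredients have precedents. Matrices whose principal submatrices are all S-matrices characterize solvability of the Skorokhod problem, in which pushes act instantly (Bernard and El Kharroubi, 1991; Taylor and Williams, 1993). That real unstable zeros force undershoot is classical (see Lau et al., 2003). Our upper bounds use switching to a stored maneuver, an idea from backup methods (Chen et al., 2021).

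### 3.1 Safety with Margins

**Theorem 1 (Dichotomy).** *Let Assumptions 1 and 2 hold.*

*(a) There are $\rho,C$ such that $\Sigma(K,\rho K)\le CK$ for all small $K$.*

*(b) If the real-axis condition fails, there are $c,C,M_0>0$ such that*

$$\Sigma(K,M)\ge cK-CM^{3/2}\qquad\text{for all }0<K\le M\le M_0 .$$

*This holds even for one constant nominal command known in advance, and for arbitrary measurable margin signals bounded by $M$.*

*(c) If the real-axis condition holds, then for every $\varepsilon>0$ there is $\rho$ with the following property. For all small $K$, a margin law bounded by $\rho K$ keeps safe at speed $K$ every state with $|\xi|\le K$ and $h_{\min}\ge\varepsilon K$. This law uses $\delta=0$ until the clearance falls to $\varepsilon K$.*

Thus $\inf_\rho\limsup_{K\to0}\Sigma(K,\rho K)/K$ is always finite, and it vanishes exactly under the real-axis condition. When the condition fails, better learning can improve only the constant in front of $K$.

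To remove the last $\varepsilon K$, we use the vector relative degree familiar from high-order CBFs.

**Assumption 3.** For each $i$ there is an integer $r_i\ge2$ such that, near the rest states with $h_i=0$, the first $r_i-1$ time derivatives of $h_i$ along (1) do not depend on $v$. At each $z\in\partial\mathcal C$, the rows $b_i=n_i^\top LA^{r_i-2}B$, $i\in I(z)$, are linearly independent.

Define $R_J(z,\infty)=[\,b_in_j\,]_{i,j\in J}$.

**Theorem 2 (Exact Recovery).** *Under Assumptions 1–3, the following are equivalent.*

*(i) The real-axis condition holds for all $\beta\in(0,\infty]$.*

*(ii) For some $\rho$, we have $\Sigma(K,\rho K)=0$ for all small $K$.*

*(iii) For every $\varepsilon>0$ there is $\rho$ such that, for all small $K$, a margin law bounded by $\rho K$ keeps safe at speed $K$ every state with $|\xi|\le K$ and $h_{\min}\ge\varepsilon|\xi|$.*

The laws in Theorems 1 and 2 use a clock. Their margins are nonnegative if $p=1$, or if simultaneously active normals have positive inner products. At other corners they may be negative. Section 4 gives a margin without a clock for $p=1$. Proofs of the theorems and of the next lemma are in the appendix.

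### 3.2 Existence of Safe Pushes

The real-axis condition offers a different push at each discount rate. Safety requires one push that helps at every time, and the next lemma supplies it.

**Lemma 1 (Pulse).** *Let $R(s)$ be a square, stable, strictly proper rational matrix such that $R(\beta)$ is an S-matrix for all real $\beta\ge0$. There is a continuous, exponentially decaying signal $w\ge0$ with $w_0=0$ whose response $y$, given by $\hat y=R\hat w/s$, is nondecreasing and satisfies $y_t>0$ for all $t>0$.*

The scalar case is close to Darbha's (2003) theorem on nonnegative impulse responses. The matrix case is a continuous-time counterpart of the positivity principle of Einsiedler et al. (2003). Our proof uses the cancellation behind posicast control (Smith, 1957).

For linear systems, the lemma gives a result without any speed restriction.

**Proposition 1.** *Let $F=A\xi+Bv$ and $\Psi=L\xi$, with $A,B,L,g$ constant and Assumption 1 satisfied. Let the $h_i$ be affine with linearly independent $n_i$, and put $N=[n_1\cdots n_p]$ and $R=N^\top GN$. Fix any $K\ge0$. Every state with $h_{\min}>0$ can be kept safe, using margins that produce bounded commands, if and only if $R(\beta)$ is an S-matrix for all $\beta>0$.*

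*Proof.* Given the pulse, put $P_t=aN\int_0^tw$ and $\delta=\alpha h+N^\top P_t$. Then $P_t$ solves (2) for $k=0$. Projections are nonexpansive, so $|v-P|\le K$. Hence $h(z_t)\ge h(z_0)+a\int_0^ty-Ct$, with $C$ independent of $a$. For large $a$ this is positive for all $t$.

Conversely, let $\mu^\top R(\beta)\le0$ with $0\ne\mu\ge0$, and take $k=0$. Then $v=N\lambda$ with $\lambda\ge0$, so

$$\beta\,\mu^\top\hat h(\beta)\le\mu^\top h(z_0)+\mu^\top N^\top L(\beta I-A)^{-1}\xi_0 .$$

The row $\mu^\top N^\top L$ is nonzero because $\mu^\top R(0)\mu>0$. Some $\xi_0$ therefore makes the right side negative, which rules out safety. ∎

For a single integrator RoM, the test can be run once for all environments.

**Corollary 1.** *Under Assumptions 1 and 2, let $g=I$ and let $G$ be independent of $z$. If $G(\beta)+G(\beta)^\top\succ0$ for all real $\beta>0$, the real-axis condition holds for every safe set. Otherwise it fails for every safe set with $p=1$.*

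*Proof.* In the first case $\mu^\top R_J\mu>0$ for $\mu\neq0$. In the second, $e^\top G(\beta)e\le0$ for some $\beta>0$ and $e\ne0$. At a minimizer of $e^\top z$ over $\mathcal C$, the normal $n$ is a positive multiple of $e$. ∎

A tracker that fails the test can sometimes be repaired without modifying it. By a *prefilter* we mean a stable linear system, smoothly scheduled on $z$, placed between (2) and the tracker.

**Corollary 2.** *Under Assumptions 1 and 2, some prefilter preserves Assumption 1 and enforces the real-axis condition if and only if $G(z,\beta)^\top N_{I(z)}\mu\ne0$ for all $z\in\partial\mathcal C$, $\beta>0$ and $0\ne\mu\ge0$.*

*Proof.* If this vector vanishes, $\mu$ witnesses failure for every cascade $GG_f$. Otherwise take $G_f=G^\top$, realized by $(A^\top,L^\top,B^\top)$. The cascade is stable, has steady-state gain $G(z,0)G(z,0)^\top\succ0$, and satisfies $\mu^\top R_J\mu=|G^\top N_J\mu|^2>0$. ∎

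**Example 1 (Minimum Phase Is Not Sufficient).** The double integrator with velocity gain $k_v$ has $G=\frac{k_v}{s+k_v}I$, and satisfies Theorem 2(i) for all $k_v,\alpha>0$. In contrast,

$$G(s)=\frac1{s+1}\begin{bmatrix}1&3s/(s+1)\\0&1\end{bmatrix}$$

has no finite transmission zeros and $G(0)=I$, yet fails the test of Corollary 1 for $\beta\ge2$. Speeding up the tracker by rescaling $s$ does not change this.

**Example 2 (Constant Rollout Margins Are Not Enough).** Let $h(z)=z$, $g=1$ and

$$G_\omega(s)=\frac{(s-1)^2+\omega^2}{(1+\omega^2)(s+1)^3}.$$

For $\omega>0$ this tracker has unstable zeros, but by Proposition 1 every state with $z>0$ can be kept safe. The predictor of Compton et al. (2024) holds $\delta$ constant during a rollout. For small $\omega$ and $k\equiv K$, no constant $\delta\ge0$ is safe from rest within a distance $d_0K$ of the wall, for some $d_0>0$.

To see this, note that $v=\max(K,\delta-\alpha z)$, and normalize $\max(K,\delta)=1$ by homogeneity. Take $\omega=0$ and $z_0=0$. A safe solution would have $0\le v\le1$ and $\hat z(1)=0$. Then $z\equiv0$ and $v\equiv1$, which is impossible. Reaching $z<0$ in finite time persists under small perturbations, and the normalized pairs $(K,\delta)$ form a compact set. The claim follows.

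## 4. The Optimal Margin as a Learning Target

We now take $p=1$ and nonnegative margins, as in Compton et al. (2024). Near $\partial\mathcal C$, put $u=n/|n|$. The nominal command is

$$k_t=K\big(\kappa(z_t)+e_t\big),\qquad|e_t|\le\bar e, \tag{3}$$

where $\kappa$ is a given Lipschitz map. The case $\bar e=0$ is a known nominal controller. Write $\kappa_u=u^\top\kappa$ and $\kappa_\perp=\kappa-\kappa_uu$.

A margin is *$V$-admissible* if $0\le\delta\le\alpha h+K|n|V$, so that it never demands a normal command above $VK$. We require enough authority to retreat in steady state:

$$V>\max(\kappa_u,0),\qquad n^\top G(z,0)(\kappa_\perp+Vu)>\bar e\,|G(z,0)^\top n|\qquad\text{on }\partial\mathcal C. \tag{4}$$

By Assumption 1, every large $V$ satisfies (4).

**Computing the Optimal Clearance.** Put $\ell(t)^\top=n^\top L\int_0^te^{As}ds$, with all coefficients frozen at $z$. For a scaled state $\zeta=\xi/K$ and a plan $w$ of scaled normal commands, the worst predicted change of $h/K$ is

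$$X_t=\ell(t)^\top\zeta+\int_0^t\ell(t-s)^\top B(\kappa_\perp+w_su)\,ds-\bar e\int_0^t|B^\top\ell(s)|\,ds .$$

Define

$$\varphi(z,\zeta)=\inf_{w:[0,\infty)\to[\kappa_u,V]}\ \operatorname*{ess\,sup}_{t\ge0}\Big[\frac{|n|}{\alpha}\max(-w_t,0)-X_t\Big]. \tag{5}$$

The first term accounts for the restriction $\delta\ge0$. We use (5) on a small compact neighborhood $U_0$ of $\partial\mathcal C$ on which Assumption 1 and (4) hold, and set $\varphi=0$ elsewhere.

Program (5) is convex. Whatever the dimension of $\xi$, the FoM enters it only through $m$ step responses and one free response of the linearization.

**Theorem 3 (Optimal Margin).** *Let $p=1$, and let Assumptions 1 and 2 and condition (4) hold. For all $\varepsilon,Z>0$ there are $\rho,\eta,K_0>0$ such that (a) and (b) hold for $K\le K_0$, commands (3), and initial states with $z\in\mathcal C$ and $|\xi|\le ZK$.*

*(a) There is a continuous $V$-admissible margin $\delta(x)\le\rho K$ that vanishes on, and keeps safe, all such states with*

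$$h(z)\ge K\big(\varphi(z,\xi/K)+\varepsilon\big).$$

*It is defined on a compact set containing the resulting trajectories. Every continuous function within $\eta K$ of it on that set keeps the same states safe.*

*(b) If $\bar e=0$, no $V$-admissible margin signal keeps safe a state with $h(z)\le K(\varphi(z,\xi/K)-\varepsilon)$.*

*(c) If the real-axis condition holds, then $\varphi\to0$ as $V\to\infty$, uniformly on $\partial\mathcal C\times\{|\zeta|\le Z\}$.*

For a known nominal controller, $K\varphi$ is therefore the least clearance that admissible margins can achieve, up to $o(K)$. Taking $\kappa=0$ and $\bar e=1$ gives a continuous, memoryless version of Theorem 1(c) for one constraint. The feedback is obtained by inf-convolution, following Clarke et al. (1997).

**Learning the Margin.** By part (a), any class of uniform approximators contains a safe margin that is within $\varepsilon K$ of optimal when $\bar e=0$. We make no claim about a particular training algorithm. Exact recovery also survives domain randomization.

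**Corollary 3.** *Let $p=1$, and let $F,\Psi$ depend smoothly on a parameter in a compact set. Suppose Assumptions 1–3 hold for all members, with a common relative degree and neighborhood. If each member satisfies Theorem 2(i), then one law that does not use the parameter satisfies Theorem 2(iii) for all members.*

**Example 3 (Undershoot).** Let $\bar e=0$ and $\kappa=u$, so the robot is commanded directly away from the obstacle. Suppose the step response $S(t)=\ell(t)^\top Bu$ is nonpositive until $t_0$ and nonnegative afterwards. Every plan has $w\ge1$, so $-X_{t_0}\ge\int_0^{t_0}|S|$ at $\zeta=0$. The plan $w\equiv1$ attains this bound. Hence, for every $V>1$,

$$\varphi(z,0)=\int_0^{t_0}|S(t)|\,dt .$$

For $G=(1-s)/(1+s)^2$ and $|n|=1$, the required clearance is about $0.174K$. The plan $w\equiv V$ needs $V$ times as much, so overestimating a margin can cause a collision.

## 5. Application to Balancing Robots

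Consider a cart-pole with cart position $z$, pole length $l$ and pole angle $\theta$:

$$l\ddot\theta=g_0\sin\theta-\ddot z\cos\theta .$$

The constraint is $h=z\ge0$ and the RoM is $\dot z=v$. Linearizing gives $(ls^2-g_0)\hat\theta=-s^2\hat z$. Every tracker satisfying Assumption 1 thus has $G(\sqrt{g_0/l})=0$, and no prefilter repairs it. Here the obstruction can be proved at every speed and for margins of any size.

**Proposition 2.** *Suppose that, starting from upright rest, the tracker ensures $|\theta|\le\bar\theta<\pi/2$, $|\dot\theta|\le\Omega$ and $z_t\ge z_0+\int_0^tv-\Lambda$. Put $\omega^2=g_0/(l\cos\bar\theta)+\Omega^2/\cos^2\bar\theta$. For $k\equiv K>0$, safety under any margin signal requires*

$$z_0\ge\frac K\omega\exp\Big(-1-\frac{\omega(\Lambda+l\tan\bar\theta)}K\Big).$$

*Proof.* Put $\phi=\operatorname{arsinh}(\tan\theta)$ and $Y=z+l\phi$. Differentiation gives

$$\ddot Y=g_0\sinh\phi+l\dot\phi^2\tanh\phi=a_t(Y-z),\qquad0\le a_t\le\omega^2 .$$

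If $z\ge0$, then $\ddot Y\le\omega^2\max(Y,0)$, and so $Y_t\le z_0\cosh\omega t$. Every margin gives $v\ge K$, hence $Y_t\ge Kt-\Lambda-l\tan\bar\theta$. Compare the two bounds at $t=1/\omega+(\Lambda+l\tan\bar\theta)/K$. ∎

The cart must roll toward the wall before it can leave, and a margin cannot weaken the command to leave. With the other parameters fixed, the bound grows as the tracking lag $\Lambda$ shrinks.

## 6. Conclusion

At low speed, and under Assumptions 1 and 2, the real-axis condition decides whether margins can remove the standoff of a layered safety filter. For one constraint and a known nominal controller, program (5) gives the best achievable safe set to first order.

The ratio $\rho$ in our constructions can be large, and we have not addressed convergence to a goal. The theorems concern smooth dynamics near rest, so they do not cover hybrid gaits such as hopping. A sharp criterion for general nonlinear FoMs at high speed remains open.

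## Appendix A. Preliminary Estimates

Below, $c$ and $C$ are positive constants independent of $K$, $M$ and time. Fix a compact neighborhood $U$ of $\mathcal C$ on which Assumption 1 holds. Put $\ell_i(t)^\top=n_i^\top L\int_0^te^{As}ds$. On $U$, both $|\ell_i(t)|$ and its Lipschitz constant in $z$ are at most $C\min(t,1)$. Moreover, $\ell_i(t)^\top B\to n_i^\top G(z,0)$ exponentially.

**Lemma 2.** *There are $C,\gamma>0$ such that the following hold for all small $M$.*

*(i) If $|\xi_0|\le M$, and $z_t\in U$ and $|v_t|\le M$ on $[0,T]$, then on that interval*

$$|\xi_t|\le Ce^{-\gamma t}|\xi_0|+C\int_0^te^{-\gamma(t-s)}|v_s|\,ds,\qquad|\dot z_t|\le CM.$$

*(ii) If also $|z_t-z_*|\le\varrho$ on $[0,T]$ for some $z_*\in\mathcal C$, then, with coefficients frozen at $z_*$,*

$$h_i(z_t)=h_i(z_0)+\ell_i(t)^\top\xi_0+\int_0^t\ell_i(t-s)^\top Bv_s\,ds+O\big(M(M+\varrho)t\big).$$

*(iii) If $z\in\mathcal C$ and $|k|,|\delta_i|\le M$, then (2) is strictly feasible and $|v|\le CM$. Its multiplier $\lambda_i$ vanishes unless $h_i\le CM$.*

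*Proof.* (i) Let $Q(z)$ solve $A^\top Q+QA=-I$, and put $W=(\xi^\top Q\xi)^{1/2}$. While $\xi$ is small, $|\dot z|\le C|\xi|$, and therefore $\dot W\le-\gamma W+C|v|$. Integration gives the bound, which keeps $\xi$ small.

(ii) The difference between $\xi$ and the solution of the frozen linear system is driven, through the Hurwitz matrix $A(z_*)$, by a term of size $O(M(M+\varrho))$. Hence the error in $\dot h_i=n_i^\top\Psi$ has the same size.

(iii) By Assumption 2 and compactness, there is $d_1>0$ such that each $z\in\mathcal C$ admits a vector $e$ with $|e|\le C$ and $n_i^\top e\ge1$ whenever $h_i\le d_1$. Then $2Me$ is strictly feasible, so $|v|\le CM$. An active constraint satisfies $\alpha h_i=\delta_i-n_i^\top v\le CM$. ∎

Under strict feasibility, the solution of (2) is continuous in $(z,k,\delta)$. The closed loops constructed below therefore have Carathéodory solutions, and our estimates apply to all of them.

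## Appendix B. Proof of Lemma 1

**Step 1: One polynomial push for all rates.** Call a vector $\lambda$ *good at $\beta$* if $\lambda>0$ and $R(\beta)\lambda>0$.

Order the field $\mathbb R(s)$ by the sign at large real $s$. A dual vector in Ville's alternative over this field would evaluate to a dual vector for $R(\beta)$ at large $\beta$. None exists. After clearing denominators, we therefore obtain a polynomial vector $\lambda^\infty(s)$ that is good on some interval $[\beta_0,\infty)$, with $\beta_0>0$.

Good vectors at $\beta$ form an open convex cone, and each remains good at nearby rates. A partition of unity and Weierstrass approximation give a polynomial vector $\lambda^0(s)$ that is good on $[0,\beta_0+2]$. Put

$$\lambda(s)=\lambda^0(s)+\Big(\frac s{\beta_0+1}\Big)^j\lambda^\infty(s).$$

For large $j$, this vector is good on all of $[0,\infty)$:

- On $[0,\beta_0]$, the second term tends to zero uniformly.
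- On $[\beta_0,\beta_0+2]$, both terms are good.
- On $[\beta_0+2,\infty)$, the entrywise ratios of $(\lambda^0,R\lambda^0)$ to $(\lambda^\infty,R\lambda^\infty)$ are bounded in modulus by a fixed polynomial. The second term thus dominates.

**Step 2: Positivity in time.** Let $\mathcal P$ be the set of Laplace transforms of nonnegative measures on $[0,\infty)$ that have an exponential moment and contain $0$ in their support. It is closed under products.

If a polynomial $f$ is positive on $[0,\infty)$, there is $W\in\mathcal P$ with $fW\in\mathcal P$. It suffices to check the irreducible factors. For $s+a$ with $a>0$, take $W=1/(s+a)$. For $(s-\sigma)^2+\omega^2$ with $\omega>0$, let $W$ be the transform of $e^{\sigma t}\sin\omega t$ restricted to $[0,\pi/\omega]$. Then

$$\big((s-\sigma)^2+\omega^2\big)W(s)=\omega\big(1+e^{\sigma\pi/\omega}e^{-s\pi/\omega}\big)\in\mathcal P .$$

Let $\Delta$ be a monic Hurwitz common denominator of $R$. The entries of $\Delta\lambda$ and $\Delta R\lambda$ are polynomials positive on $[0,\infty)$. Let $W$ be the product of their multipliers, and set

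$$\hat w=\frac{\Delta\lambda W}{(s+1)^2}.$$

Each entry of $w$ is the convolution of $te^{-t}$ with a measure of the above kind, so $w$ has the stated properties. The entries of $R\hat w$ lie in $\mathcal P$. The entries of $y$ are the distribution functions of the corresponding measures, so they are nondecreasing and positive for $t>0$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Part (b)

Suppose the condition fails at $(z_*,\beta)$, and choose $J$ minimal. Write $N=N_J(z_*)$ and $R=R_J(z_*,\cdot)$. There is a nonzero $\mu\ge0$ with $\mu^\top R(\beta)\le0$. The support of $\mu$ is itself a failing index set, so minimality gives $\mu>0$. Since $R(0)$ is invertible, we can fix $\beta'>\beta$ with $R(\beta')$ invertible.

Take $k=c_0KN\mathbf 1$, where $c_0=1/|N\mathbf 1|$. Let $0\le d\le K$. The active gradients at $z_*$ are independent. Hence there is $z_0$ within $C\sqrt M$ of $z_*$ with

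$$h_i(z_0)=d\quad(i\in J),\qquad h_i(z_0)\ge\sqrt M\quad(i\notin J). \tag{6}$$

Its clearance is $d$. Suppose that a solution from $(z_0,0)$, with margins bounded by $M$, stays in $\mathcal C$ forever.

By Lemma 2, $|\dot z|\le CM$. Up to time $T_M=c/\sqrt M$, we thus have $|z_t-z_*|\le C\sqrt M$ and $h_i\ge\sqrt M/2$ for $i\notin J$. The latter constraints are inactive, so

$$v_t=k+N_J(z_t)\lambda_t,\qquad\lambda_t\ge0,\quad|\lambda_t|\le CM. \tag{7}$$

Set $\lambda_t=0$ after $T_M$, and put $\Lambda_t=c_0K\mathbf 1+\lambda_t$. Until $T_M$, we have $v_t=N\Lambda_t+O(M^{3/2})$.

Let $S$ be the step response of $R$. By Lemma 2(ii), the error

$$h_J(z_t)-d\mathbf 1-\int_0^tS(t-s)\Lambda_s\,ds$$

is $O(M^{3/2}t)$ until $T_M$. After $T_M$ it is $O(Mt)$, which is $O(M^{3/2}t^2)$. Therefore

$$s\,\hat h_J(s)=d\mathbf 1+R(s)\hat\Lambda(s)+O(M^{3/2}),\qquad s\in\{\beta,\beta'\}. \tag{8}$$

Multiply (8) at $\beta$ by $\mu^\top$. Since $\hat\Lambda(\beta)\ge0$, $\mu>0$ and $h_J\ge0$, we obtain

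$$0\le\hat h_J(\beta')\le\hat h_J(\beta)\le C(d+M^{3/2})\mathbf 1 .$$

Now (8) at $\beta'$ gives $|\hat\Lambda(\beta')|\le C(d+M^{3/2})$. But $\hat\Lambda(\beta')\ge c_0K\mathbf 1/\beta'$. Safety therefore requires $d\ge cK-CM^{3/2}$, and we may take $c\le1$. ∎

### C.2 Parts (a) and (c)

**Step 1: The law.** Set the trigger level $\Theta=\varepsilon K$. The law is *idle*, with $\delta=0$, while $h_{\min}>\Theta$.

When $h_{\min}=\Theta$, it forms $J=\{i:h_i\le DK\}$ and selects a pulse $w$ and an amplitude $a\ge1$ from a finite list. It resets its clock and, for the duration $T=\sqrt a$, applies

$$P_t=aKN_J(z_t)w_t,\qquad\delta_i=\alpha h_i+n_i^\top P_t\ \ (i\in J),\qquad\delta_i=0\ \ (i\notin J). \tag{9}$$

It then returns to idle. We will choose the list first, then $D$, and finally the bound on $K$.

While idle, $0$ is feasible in (2), so $|v|\le K$. Put $Z_0=1+C/\gamma$, with the constants of Lemma 2(i). There is $Z_1\ge Z_0$ such that an idle phase starting with $|\xi|\le Z_0K$ keeps $|\xi|\le Z_1K$.

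During a maneuver, suppose that

$$n_i^\top P_t>-\alpha h_i\qquad(i\notin J). \tag{10}$$

Step 4 verifies this. Since $w\ge0$, the vector $P_t$ satisfies the optimality conditions of (2) for $k=0$. Hence $|v_t-P_t|\le K$.

**Step 2: One maneuver.** Fix a nonempty $J$ and a point $z_*$ of the compact face $\mathcal C_J=\{z\in\mathcal C:h_J(z)=0\}$. Let $w\ge0$ be a bounded, exponentially decaying pulse, with response $y$ through $R_J(z_*,s)/s$. Consider a maneuver that starts with $|z_0-z_*|<\varrho$ and $|\xi_0|\le Z_1K$.

For fixed $a$, take $\varrho$ and then $K$ small. Then $z_t$ stays within $2\varrho$ of $z_*$, where $N_J$ has full column rank. The error in Lemma 2(ii), together with the error from freezing $N_J$, is $O(aK(aK+\varrho)t)$ and hence at most $Kt$. Thus

$$h_i(z_t)\ge h_i(z_0)+K\big(a\,y_{i,t}-C_1t\big),\qquad i\in J,\quad0\le t\le T, \tag{11}$$

where $C_1$ does not depend on $a$. Lemma 2(i) also gives, for large $a$,

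$$|\xi_T|\le K\big(C/\gamma+O(ae^{-c\sqrt a})\big)\le Z_0K. \tag{12}$$

**Step 3: The amplitude.** For (c), take $w$ from Lemma 1 and put $\tau=\varepsilon/(2C_1)$. Since $y\ge0$, (11) gives $h_i\ge\varepsilon K/2$ on $[0,\tau]$. Choose $a$ so large that $T\ge\tau$, (12) holds, and

$$a\inf_{t\ge\tau}y_{i,t}-C_1\sqrt a\ge1+\varepsilon Z_0\qquad(i\in J). \tag{13}$$

Then $h_i(z_t)\ge h_i(z_0)+(1+\varepsilon Z_0)K$ on $[\tau,T]$.

For (a), take $w_t=\lambda e^{-t}$ with $\lambda>0$ and $R_J(z_*,0)\lambda>0$. The response $y$ is bounded and has a positive limit. Choose $a$ so that (12) holds and $ay_{i,T}-C_1T\ge1$. Each $h_i$ with $i\in J$ then ends at least $K$ higher than it began. On the way it drops by at most $K(a\|y\|_\infty+C_1T)$. In this case, neither $a$ nor $\varrho$ depends on $\varepsilon$.

**Step 4: All maneuvers.** Cover each $\mathcal C_J$ by finitely many of the balls $|z-z_*|<\varrho$. Their pulses and amplitudes form the list. For (a), now choose $\varepsilon$ larger than every $a\|y\|_\infty+C_1T$ in the list.

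There is $C_2$, independent of $D$, such that $C_2K$ bounds $|n_i^\top P_t|$ and the change in $h_i$ during every listed maneuver, as long as (10) holds. Choose $D$ with

$$D\ge\varepsilon Z_1,\qquad\alpha(D-C_2)>C_2,\qquad D-C_2>\varepsilon Z_0 .$$

The first inequality makes $J$ nonempty at a trigger. The second makes (10) persist throughout the maneuver. The third keeps the constraints outside $J$ positive and leaves them above the trigger level at its end.

For small $K$, compactness shows that every $z\in\mathcal C$ with $h_J\le DK\mathbf 1$ lies in a listed ball for $J$. If $\mathcal C_J$ is empty, there is no such $z$. The law is therefore well defined.

Every maneuver is safe, lasts at least one time unit, and ends with $|\xi|\le Z_0K$ and $h_{\min}>\Theta$. Induction proves safety for all time. By (9), $|\delta_i|\le(\alpha(D+C_2)+C_2)K$. Also, $\delta_i\ge0$ whenever $n_i^\top n_j\ge0$ for $i,j\in J$. ∎

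## Appendix D. Proof of Theorem 2 and Corollary 3

Differentiate $\dot h_i=n_i^\top\Psi$ repeatedly and use $\dot z=O(|\xi|)$. Assumption 3 gives $n_i^\top LA^jB=0$ for $j<r_i-2$, and

$$h_i^{(j)}=O(|\xi|)\quad(1\le j<r_i),\qquad h_i^{(r_i)}=b_iv+O(|\xi|+|v|^2). \tag{14}$$

**(i) implies (iii).** Use the law of Appendix C.2 with trigger level $\Theta=\varepsilon|\xi|$. Only Step 3 changes.

Choose $\lambda>0$ with $R_J(z_*,\infty)\lambda>0$. The response to $\lambda e^{-t}$ is bounded. It is positive on some interval $(0,t_1]$, because its $i$th entry has leading term $b_iN_J\lambda\,t^{r_i}/r_i!$. Add a small multiple of $\lambda e^{-t}$ to the pulse of Lemma 1. The new pulse satisfies

$$b_iN_Jw_0>0\quad(i\in J),\qquad\inf_{t\ge\tau}y_{i,t}>0\quad(i\in J,\ \tau>0). \tag{15}$$

During the maneuver, Lemma 2(i) gives $|\xi_t|\le CK+CaKt$. By (14), (15) and continuity of $w$, there is $\tau\in(0,1]$, independent of $a$, such that

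$$h_i^{(r_i)}\ge aK\,(c-C\varrho-CaK)-CK\qquad\text{on }[0,\tau].$$

This is positive once $a$ is large and $\varrho,K$ are small. Taylor's formula then gives

$$h_i(z_t)\ge h_i(z_0)-Ct|\xi_0|\ge(\varepsilon-Ct)|\xi_0| .$$

The last constant $C$ depends only on the FoM and the constraints. We may therefore require $C\tau\le\varepsilon$ before choosing $a$, which gives safety on $[0,\tau]$. Choose $a$ to satisfy (12) and (13) as well. The rest of Appendix C.2 applies unchanged.

**(iii) implies (ii).** Take $\xi=0$.

**(ii) implies (i).** We may assume $\rho\ge1$. Theorem 1(b) excludes failure at a finite $\beta$. Suppose that $\mu^\top R_J(z_*,\infty)\le0$ for a nonzero $\mu\ge0$. By Assumption 3, $\sum_i\mu_ib_i\ne0$. Choose a constant $k$ with $|k|=K$ and $\sum_i\mu_ib_ik=-cK$.

Put $M=\rho K$, and consider a safe solution from the rest state (6). Formula (7) still holds. By (14), for some $\tau=\tau(\rho)\in(0,1]$ and small $K$,

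$$\sum_{i\in J}\mu_ih_i^{(r_i)}\le-cK+CMt+CM^{3/2}\le-\frac{cK}2\qquad\text{on }[0,\tau].$$

Integrate $r=\max_ir_i$ times. The lower derivatives vanish initially, and $h_i-d\ge-d$. We obtain $Cd\ge cK\tau^r/(2\,r!)$. Hence $\Sigma(K,\rho K)>0$, a contradiction. ∎

**Proof of Corollary 3.** Fix $z_*$. For each parameter value, the pulse in (15) has response $y_t\ge c\min(t,1)^r$. This bound persists, with a smaller $c$, for nearby parameters. Near $t=0$ this follows from continuity of $y^{(r)}$, and elsewhere from uniform convergence of $y$.

Cover the parameter set by finitely many such neighborhoods, and convolve their scalar pulses. For each parameter, the resulting response is one of these positive responses convolved with the other pulses. It is therefore bounded below on each $[\tau,\infty)$ by a positive constant, uniformly in the parameter. Adding a small multiple of $e^{-t}$ gives (15) for all members. The remaining constants are uniform by compactness, and the law does not use the parameter. ∎

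## Appendix E. Proof of Theorem 3

Admissible margins, and their perturbations with $\eta\le1$ considered in (a), give $|v|\le CK$. By Lemma 2(i), there is $Z_2$ such that $|\zeta_t|\le Z_2$ while $z_t\in\mathcal C$. The estimates below are uniform on $U_0\times\{|\zeta|\le Z_2+1\}$.

**Step 1: Regularity.** Let $\varphi_\nu$ be (5) with $\nu t$ added inside the bracket. By (4), the original bracket for the plan $w\equiv V$ is at most $C-2c_0t$, for some $c_0>0$. Take $0\le\nu\le c_0$. Then $0\le\varphi_\nu\le C$, the lower bound following from $t\to0$.

The bracket is jointly convex in $(\zeta,w)$, and $\ell$ is bounded. Hence $\varphi_\nu$ is convex and globally Lipschitz in $\zeta$.

Replacing a plan $w$ by $(1-\vartheta)w+\vartheta V$ bounds its bracket by $1-\vartheta$ times the old bracket, plus $\vartheta(C-c_0t)$. With $\vartheta=\nu/c_0$, this gives

$$\varphi\le\varphi_\nu\le\varphi+C\nu. \tag{16}$$

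Changing $z$ to $z'$ changes the bracket by at most $C|z-z'|(1+t)$. For nearby points, mixing with $\vartheta=C'|z-z'|$ absorbs the growth in $t$. It also restores the constraint $w\ge\kappa_u(z')$, because $V>\kappa_u$. Thus $\varphi_\nu$ is Lipschitz in $z$.

**Step 2: A differential inequality.** Let $q$ be a subgradient of $\varphi_\nu(z,\cdot)$ at $\zeta$. We claim there is $\bar w\in[\kappa_u,V]$ with $|n|\bar w\ge-\alpha\varphi_\nu(z,\zeta)$ and

$$q^\top\big(A\zeta+B(\kappa_\perp+\bar wu)\big)+\bar e\,|B^\top q|-n^\top L\zeta\le-\nu. \tag{17}$$

Choose $|e|\le\bar e$ with $q^\top Be=\bar e|B^\top q|$. For small $s>0$, take a plan $w$ within $s^2$ of optimal. Drive the frozen linear system from $\zeta$ with input $\kappa_\perp+wu+e$ for time $s$. By linearity and the bound $\ell^\top Be\ge-\bar e|B^\top\ell|$,

$$X_{s+t}(\zeta,w)\le\int_0^sn^\top L\zeta_\sigma\,d\sigma+X_t(\zeta_s,w_{s+\cdot}).$$

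Using the shifted plan at $\zeta_s$ therefore gives

$$q^\top(\zeta_s-\zeta)\le\varphi_\nu(z,\zeta_s)-\varphi_\nu(z,\zeta)\le s^2-\nu s+\int_0^sn^\top L\zeta_\sigma\,d\sigma .$$

Near-optimality also gives $|n|w_t\ge-\alpha\varphi_\nu(z,\zeta)-O(s)$ for almost every $t\le s$. Divide by $s$, and let $\bar w$ be a limit point of the averages $s^{-1}\int_0^sw$. This proves the claim.

**Step 3: The margin.** Fix $\nu\in(0,c_0]$ with $C\nu\le\varepsilon/2$ in (16). For small $\tau>0$, form the Moreau envelope

$$\psi(z,\zeta)=\min_{\zeta'}\Big[\varphi_\nu(z,\zeta')+\frac{|\zeta-\zeta'|^2}{2\tau}\Big].$$

It is Lipschitz in $z$, and convex and differentiable in $\zeta$. Its gradient $q=\nabla_\zeta\psi$ is bounded and jointly continuous. At the minimizer $\zeta'$, the vector $q$ is a subgradient of $\varphi_\nu$, and

$$|\zeta-\zeta'|\le C\tau,\qquad0\le\varphi_\nu(z,\zeta')\le\psi(z,\zeta)\le\varphi_\nu(z,\zeta).$$

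Put $H=h/K-\psi(z,\xi/K)$. Take continuous cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1$ equal $1$ below $\varepsilon/4$ and $0$ above $\varepsilon/2$. Let $\chi_2$ equal $1$ below $-\tau$ and $0$ above $0$. On $\mathcal C\times\{|\xi|\le Z_2K\}$, define

$$\delta(x)=\chi_1(H)\,\chi_2(q^\top Bu)\,\big(\alpha h+K|n|V\big), \tag{18}$$

with $\delta=0$ outside $U_0$. On its support, $h\le CK$. For small $K$, it is therefore continuous, admissible and at most $\rho K$. By (16), the initial states in (a) with $z\in U_0$ have $H\ge\varepsilon/2$, so $\delta$ vanishes on all the initial states in (a).

**Step 4: Safety.** Suppose $0\le H\le\varepsilon/4$. For $e=0$, the filter returns $K(\kappa_\perp+wu)$, where

$$w=\max\Big(\kappa_u,\ \frac{\delta-\alpha h}{K|n|}\Big).$$

Take $\bar w$ from (17) at $\zeta'$. There are three cases.

- If $q^\top Bu\ge0$, then $\delta=0$. Since $h/K\ge\varphi_\nu(z,\zeta')$, we have $w\le\bar w$.
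- If $q^\top Bu\le-\tau$, then $w=V\ge\bar w$.
- Otherwise $|q^\top Bu|<\tau$.

In each case, $q^\top Bu\,(w-\bar w)\le C\tau$.

A nonzero $e$ changes $v/K$ by at most $\bar e$, and a margin error of $\eta K$ changes it by at most $C\eta$. Along (1), we have

$$\dot\zeta=A\zeta+Bv/K+O(K),\qquad\dot h/K=n^\top L\zeta+O(K),\qquad\dot z=O(K).$$

So (17) gives, almost everywhere in this region,

$$\dot H\ge\nu-C(\tau+\eta+K).$$

This is positive for small $\tau$, $\eta$ and $K$. Hence $H$ never falls below $\varepsilon/4$ while $z_t\in U_0$, and $h$ stays positive. This proves (a).

**Step 5: Optimality.** If (b) fails, there are speeds $K_j\to0$ and safe solutions whose initial states satisfy the inequality in (b). Along a subsequence, these states satisfy

$$z^j\to z_*\in\partial\mathcal C,\qquad\xi^j/K_j\to\zeta,\qquad h(z^j)/K_j\to d\le\varphi(z_*,\zeta)-\varepsilon,$$

where we used continuity of $\varphi$.

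The scaled normal commands $w^j$ lie in $[\kappa_u(z_t^j),V]$. Since $\delta\ge0$, they also obey $|n|w_t^j\ge-\alpha h(z_t^j)/K_j$. Pass to a weak-$*$ limit $w$ on every bounded time interval. It takes values in $[\kappa_u(z_*),V]$.

By Lemma 2(ii), $h(z_t^j)/K_j\to d+X_t$ locally uniformly. Hence, for almost every $t$,

$$d+X_t\ge0,\qquad|n|w_t\ge-\alpha(d+X_t).$$

These inequalities give $\varphi(z_*,\zeta)\le d$, a contradiction.

**Step 6: Large authority.** At $z_*\in\partial\mathcal C$, let $w^\circ$ be the pulse of Lemma 1 for $n^\top Gu$, with response $y$. The plan

$$w_t=\max_{U_0}|\kappa|+a\int_0^tw^\circ$$

is nonnegative and bounded. For $|\zeta|\le Z$, it gives $X_t\ge a\int_0^ty-Ct$, with $C$ independent of $a$.

Given $\varepsilon'>0$, a large $a$ makes this at least $t-\varepsilon'$ for all $t$. Changing $z_*$ to $z$ alters $X_t$ by at most $C_a|z-z_*|t$. Hence $\varphi\le\varepsilon'$ near $z_*$ once $V\ge\sup w$. A finite cover of $\partial\mathcal C$ proves (c). ∎
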